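\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,sort,comma,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Eall}{\mathcal{E}_{\mathrm{all}}}
\newcommand{\Eout}{\mathcal{E}_{\mathrm{out}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}

\title{Well-Posedness Characterizes Polynomial Convergence of\\ Plug-and-Play Diffusion with Re-noised Linear Measurements}
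\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-play diffusion models (PnP-DM) solve Bayesian inverse problems by alternating a likelihood step with a denoising step while a coupling parameter is annealed. Posterior sampling is intractable in general, so annealing cannot always succeed. We determine when it does, for linear measurements with Gaussian noise and an arbitrary prior of bounded support. We make one change to PnP-DM: the measurements are re-noised to match the current coupling. Errors are measured in expected total variation, given this noise. We prove that the sampler is accurate at all annealing levels within polynomially many iterations if and only if the inverse problem is well-posed for the smoothed priors. This means that, on average, a data perturbation of size $t$ moves the posterior by at most $\mathrm{poly}\cdot t^{1+b}$ in squared Wasserstein distance, for some $b>0$. Every problem satisfies this bound with $b=0$. For a fixed problem, the same condition is equivalent to a polynomial rate for the final output alone. Sufficiency requires the denoising step to be accurate only on the training distribution, and it allows exponentially many isolated modes. If the posterior is Lipschitz in the data at every level, we also show that unmodified PnP-DM with exact steps needs, for typical data, a number of iterations that is polylogarithmic in the signal-to-noise ratio and independent of the image dimension.
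\end{abstract}

\section{Introduction}

In deblurring, super-resolution and many other imaging tasks, an unknown image $X\in\R^n$ is observed through
\begin{equation}\label{eq:model}
Y=AX+\sigma\zeta,\qquad \zeta\sim\Ncal(0,I_m),
\end{equation}
where $A\in\R^{m\times n}$ is known and may have a large kernel. Given a prior $p$, the uncertainty left by the data is described by the posterior $p(\cdot\,|\,Y)$. Diffusion models (DMs) \citep{ho,song} provide expressive priors, and one would like to sample this posterior with a DM that was trained without knowledge of $A$.

No efficient method can do so for every prior, under standard cryptographic assumptions \citep{gupta}. Nevertheless, the PnP-DM algorithm of Wu et al.\ \citep{wu} performs well in practice. It runs a split Gibbs sampler whose prior step is a reverse diffusion, and it gradually lowers the coupling parameter $\rho$. Its authors found this annealing important for difficult problems. Their theorem, however, keeps $\rho$ constant and controls a time-averaged Fisher information, which can be small even when the modes have the wrong weights.

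The usual route to a total variation guarantee is to show that the chain mixes. This is hard to believe for images. At small $\rho$ the chain cannot cross a gap in the support of the prior, and a rich prior has very many such gaps. An explanation of annealing should therefore apply to chains that do not mix, and it should also tell us when annealing fails.

\paragraph{Our contributions} We show that the deciding property is \emph{well-posedness}, the stable dependence of the posterior on the data. All results concern the model \eqref{eq:model} with a prior of bounded support, which need not have a density. Our main result (Theorem~\ref{thm:main}) is for PnP-DM with re-noised measurements, with errors measured given the injected noise and averaged over data from the model. The following statements are equivalent:
\begin{enumerate}
\item[(i)] some annealing schedule samples the posteriors at all levels in polynomially many iterations;
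\item[(ii)] the predicted measurements $AX$ decorrelate at a polynomial rate along the stationary chains;
\item[(iii)] the posteriors of the smoothed priors depend on the data, in Wasserstein distance, with a power saving over the square-root modulus that every problem has.
\end{enumerate}
Condition (iii) does not mention any algorithm. When it holds, an inverse polynomial error of the prior step on the training distribution is tolerated. For a fixed problem, ``at all levels'' can be dropped from (i). Our second result (Theorem~\ref{thm:lip}) covers the unmodified algorithm with exact steps. If the posterior is Lipschitz in the data at every level, its iteration count for typical data is polylogarithmic in $1/\sigma$ and does not depend on $n$. Examples show that the number of modes is not what matters: exponentially many can be harmless, while two modes that the data can distinguish rule out any polynomial rate.

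\section{Preliminaries}

We write $v=\rho^2$ and call $v$ the \emph{level}. Given data $y$, the split Gibbs sampler (SGS) \citep{vono} targets
\begin{equation}\label{eq:joint}
\pi_{v,y}(\dd x,\dd z)\propto p(\dd x)\exp\Big(-\frac{|x-z|^2}{2v}-\frac{|y-Az|^2}{2\sigma^2}\Big)\dd z ,
\end{equation}
with marginals $\pi^X_{v,y}$ and $\pi^Z_{v,y}$. One iteration has two steps:
\begin{enumerate}
\item \textbf{Likelihood step:} draw $z$ from its conditional law given $x$.
\item \textbf{Prior step:} draw a new $x$ from $p_v(\dd x\,|\,z)\propto p(\dd x)e^{-|x-z|^2/2v}$.
\end{enumerate}
Let $P_{v,y}$ be the resulting Markov kernel on $x$. Note that $\pi^Z_{v,y}$ is the posterior of problem \eqref{eq:model} under the smoothed prior $p_v=p*\Ncal(0,vI)$. We set $\pi^X_{0,y}=p(\cdot\,|\,y)$.

\begin{assumption}\label{ass}
The prior is supported in the unit ball, $\|A\|\le1$, and $0<\sigma\le1$.
\end{assumption}
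This assumption is in force throughout. Every problem with a bounded prior can be rescaled to satisfy it, after which $1/\sigma$ plays the role of the signal-to-noise ratio. The \emph{size} of a problem is $\Lambda=\max(2,n,m,1/\sigma)$. We write $F\lesssim G$ if $F\le\Lambda^CG$ for a universal constant $C$.

\paragraph{Existing works related to annealed sampling} For diffusion-based SGS, Xu and Chi \citep{xu} prove asymptotic consistency, and a finite-time bound at fixed coupling that depends on the spectral gap. Xun, Gupta and Price \citep{xun} analyze annealed Langevin dynamics for smooth, strongly log-concave priors, with $L^4$-accurate scores and a cost polynomial in the signal-to-noise ratio. We borrow their device of annealing through noisier copies of the data. Other tractable regimes rest on log-concavity after a transport \citep{bruna} or on sparsity \citep{lee}. Guarantees for multimodal targets typically pay for the number of components \citep{leesg,koehler}, or assume weak Poincar\'e inequalities for all test functions \citep{huang}.

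The closest earlier work is that of Guo, Tao and Chen \citep{guo}. For smooth potentials, they bound the error of annealed Langevin Monte Carlo by the Wasserstein action of the annealing curve. The idea that transport regularity can replace isoperimetry is theirs. Our condition concerns perturbations of the data rather than a curve in temperature, requires neither finite action nor smoothness of the prior, and is also necessary.

\paragraph{Existing works related to well-posedness} Stability of the posterior is a classical subject in Bayesian inversion \citep{stuart,latz}, including in Wasserstein distance \citep{sprungk,dolera}. It is different from the stability estimates for the inverse of the forward map used in \citep{nickl}, since we do not need $A$ to be injective. In spin glasses, Wasserstein instability is known to obstruct stable sampling algorithms \citep{ams}. We are not aware of an earlier equivalence between well-posedness and the efficiency of a sampler.

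\section{Method}

\subsection{Likelihood step: matching the measurements to the level}

Let $\Sigma_v=\sigma^2I+vAA^T$ and $H_v=A^T\Sigma_v^{-1}A$. Under \eqref{eq:joint},
\begin{equation}\label{eq:lik}
Z\,|\,X=x\ \sim\ \Ncal\big((I-vH_v)x+vA^T\Sigma_v^{-1}y,\ v(I-vH_v)\big),\qquad 0\prec I-vH_v\preceq I,
\end{equation}
so the likelihood step can be carried out exactly. Integrating out $z$ gives
\begin{equation}\label{eq:xmarg}
\pi^X_{v,y}(\dd x)\propto p(\dd x)\exp\big(\langle A^T\Sigma_v^{-1}y,x\rangle-\tfrac12x^TH_vx\big).
\end{equation}
This is the posterior for noise covariance $\Sigma_v$ (see also \citep{wang}), whereas the data only contain noise of covariance $\sigma^2I$. We supply the missing noise. Draw an independent Brownian motion $B$ in $\R^n$ and set
\[
Y_v=Y+AB_v,\qquad Z_v=X+B_v .
\]
Since $Y_v=AZ_v+\sigma\zeta$, the law of $(X,Z_v)$ given $Y_v$ is exactly $\pi_{v,Y_v}$. We abbreviate the random measure $\pi^X_{v,Y_v}$ as $\pi_v$.

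\subsection{Prior step: accuracy on the training distribution}

A DM implements an approximation $\hat p_v(\cdot\,|\,z)$ of the prior step and an approximation $\hat p$ of the prior. We say that it has \emph{error} $\eta\le 1$ if
\[
\TV(\hat p,p)\le\eta\qquad\text{and}\qquad \E\,\TV\big(\hat p_v(\cdot\,|\,Z_v),p_v(\cdot\,|\,Z_v)\big)\le\eta\quad\text{for all }v\in(0,4].
\]
The expectation is over $Z_v\sim p_v$, so it involves neither $A$ nor the data. Suppose that the reverse diffusion is run in continuous time with a score estimate $\hat s_w$, as in the analysis of \citep{wu}. Then the usual Girsanov argument \citep{chen} bounds this expectation by $\frac12(\int_0^4\E_{p_w}|\hat s_w-\nabla\log p_w|^2\dd w)^{1/2}$. Any discretization error is to be included in $\eta$. \emph{Exact steps} means $\eta=0$.

\subsection{The complete sampler}

Fix a target level $v_*\in[0,1]$. The choice $v_*=0$ asks for the true posterior. A \emph{schedule} is a deterministic sequence of positive levels $v_0\ge\dots\ge v_{K-1}\ge v_*$. Algorithm~\ref{alg} differs from PnP-DM only in its use of $Y_{v_k}$ in place of $Y$.

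\begin{algorithm}[ht]
\caption{PnP-DM with re-noised measurements}\label{alg}
\begin{algorithmic}[1]
\Require measurements $Y$, a schedule $v_0\ge\dots\ge v_{K-1}$, a diffusion model
\State draw $x^{(0)}\sim\hat p$ and the Brownian values $B_{v_0},\dots,B_{v_{K-1}}$
\For{$k=0,\dots,K-1$}
\State draw $z^{(k)}$ from \eqref{eq:lik} with $x=x^{(k)}$, $v=v_k$ and $y=Y+AB_{v_k}$
\State draw $x^{(k+1)}\sim\hat p_{v_k}(\cdot\,|\,z^{(k)})$
\EndFor
\State \Return $x^{(K)}$
\end{algorithmic}
\end{algorithm}

The \emph{staircase} with spacing $\delta$, offset $U\in[0,1)$ and $s$ repetitions starts at level $4$. It then visits, in decreasing order, the points $v_*+(j+U)\delta<4$ with integers $j\ge1$. It spends $s$ iterations at each level, so its length is at most $5s/\delta$ for $\delta\le1$.

\subsection{Theoretical guarantees}

We compare three quantities.

\paragraph{Sampling error} Consider the last iterate produced at a level $\ge v$, or $x^{(0)}$ if there is none. Let $\nu_v$ be its conditional law given the path $(Y_w)_{w\ge0}$, and put
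\[
\err(v)=\E\,\TV(\nu_v,\pi_v).
\]
The \emph{output error} is $\err(v_*)$ and the \emph{uniform error} is $\sup_{v\in[v_*,4]}\err(v)$. Let $\Eout(K)\le\Eall(K)$ be their infima over schedules of length at most $K$, with exact steps. For $v_*=0$, convexity shows that the output error bounds $\E\,\TV(\mathrm{Law}(x^{(K)}|\,Y),p(\cdot\,|\,Y))$.

\paragraph{Autocovariance} Let $X_0,X_1,\dots$ be the stationary chain with kernel $P_{v,y}$, and set
\[
c_s(v,y)=\Tr\Cov(AX_0,AX_s),\qquad \Ccal(s)=\int_{v_*}^4\E\,c_s(v,Y_v)\,\dd v .
\]
This involves only $m$ linear observables, and it can be small for a chain that is far from mixing.

\paragraph{Modulus of well-posedness} For $t\in(0,1]$, set
\[
\omega(v,y,t)=\sup_{|u|\le t}W_2^2\big(\pi^Z_{v,y},\pi^Z_{v,y+u}\big),\qquad
\Wcal(t)=\frac1t\int_{v_*}^4\E\,\omega(v,Y_v,t)\,\dd v ,
\]
where $W_2$ is the quadratic Wasserstein distance. The normalization separates two ways in which a posterior can respond to the data. Sliding all of the mass by a distance $t$ costs $t^2$, so that $\Wcal(t)$ is of order $t$. Carrying a fraction $t$ of the mass across a fixed gap has a cost of order $t$, so that $\Wcal(t)$ does not decay.

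Given a family of problems, we say that a quantity $Q(r)$ \emph{decays polynomially} if there are $a,b>0$ such that $Q(r)\le\Lambda^ar^{-b}$ for every integer $r\ge1$ and every member of the family. Our main result is the following.

\begin{theorem}\label{thm:main}
For any family of problems satisfying Assumption~\ref{ass}, the following are equivalent:
\begin{enumerate}
\item[(i)] the uniform error $\Eall(K)$ of Algorithm~\ref{alg} decays polynomially in $K$;
\item[(ii)] the autocovariance $\Ccal(s)$ decays polynomially in $s$;
\item[(iii)] the modulus $\Wcal(1/N)$ decays polynomially in $N$.
\end{enumerate}
When they hold, for each $\varepsilon\in(0,1)$ a staircase of length $\mathrm{poly}(\Lambda/\varepsilon)$ has uniform error at most $\varepsilon$ for every DM with error $\eta\le1/\mathrm{poly}(\Lambda/\varepsilon)$. If $\sigma$ is bounded below on the family, and in particular for a single problem, they are also equivalent to:
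\begin{enumerate}
\item[(iv)] the output error $\Eout(K)$ decays polynomially in $K$.
\end{enumerate}
\end{theorem}

In particular, if any schedule satisfies (i), then so do equally spaced levels with a suitable offset. The theorem follows from a cycle of inequalities that hold for every problem.

\begin{theorem}\label{thm:quant}
Under Assumption~\ref{ass}, let $K,s,N\ge1$ be integers and let $t,\delta\in(0,1]$.
\begin{enumerate}
\item[(a)] $\Ccal(s)\lesssim\big(\Eall(K)+K/\sqrt s\big)^{1/4}$ and $\Ccal(s)\lesssim\big(\Eout(K)+e^{2/\sigma^2}K/\sqrt s\big)^{1/4}$.
\item[(b)] $\Wcal(t)\lesssim\min\big\{1,\ \sqrt{\Ccal(s)}+\sqrt{st}\big\}$.
\item[(c)] Run Algorithm~\ref{alg} with a DM of error $\eta$ on the staircase with spacing $\delta$ and $N^4$ repetitions. On average over a uniform offset, and also for some fixed offset,
\[
\sup_{v\in[v_*,4]}\err(v)\ \lesssim\ \underbrace{\sqrt\delta+\frac1{\delta N}}_{\text{finite schedule}}+\underbrace{\frac{\sqrt{\Wcal(1/N)}}{\delta^3}}_{\text{ill-posedness}}+\underbrace{\frac{N^2\sqrt\eta}{\delta}}_{\text{learned prior}} .
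\]
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app}. All three parts concern \emph{slow features}, meaning functions of the image that barely change in one iteration. If new data change the posterior mean of a slow feature, the chain cannot follow, and this gives (a). If the problem is ill-posed, the optimal transport potential between two nearby posteriors is such a feature, and this gives (b). If the problem is well-posed, new data hardly affect slow features. The chain then inherits their correct distribution from the previous level, and this gives (c).

Under a Lipschitz condition we can dispense with re-noising and remove the polynomial dependence on $n$ and $1/\sigma$. Define
\[
J(y)=-\log\int e^{-|y-Ax|^2/2\sigma^2}p(\dd x)\ \ge0 .
\]
The Gaussian bound on the entropy of $Y$ gives $\E J(Y)\le\frac m2\log\big(e(1+\sigma^{-2})\big)$.

\begin{theorem}\label{thm:lip}
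Under Assumption~\ref{ass}, let $\varepsilon\in(0,1)$ and suppose that for some $M\ge1$,
\begin{equation}\label{eq:lip}
W_2\big(\pi^X_{v,y},\pi^X_{v,y+Au}\big)\le M|u|\qquad\text{for all }v\in(0,4],\ y\in\R^m,\ u\in\R^n .
\end{equation}
Use geometrically decreasing levels, each repeated equally often, as specified in \eqref{eq:params}.
\begin{enumerate}
\item[(a)] For every $y$, unmodified PnP-DM with exact steps, started anywhere in the unit ball, is within $\varepsilon$ of $p(\cdot\,|\,y)$ in total variation after $\mathrm{poly}(M,m,J(y),\log(1/\sigma),1/\varepsilon)$ iterations.
\item[(b)] Algorithm~\ref{alg}, with $v_*=0$ and a DM of error $\eta$, has output error at most $\varepsilon+3K\sqrt\eta$ after $K=\mathrm{poly}(M,m,\log(1/\sigma),1/\varepsilon)$ iterations.
\end{enumerate}
\end{theorem}

For comparison, the constant-coupling bound of \citep{wu} grows at least like $1/\rho^2$ as $\rho\to0$, and the bound of \citep{xun} is polynomial in the signal-to-noise ratio.

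\section{Examples}\label{sec:ex}

\subsection{Priors with a stable conditional generator}

\begin{proposition}\label{prop:gen}
Suppose that $AX$ is log-concave and that $a\mapsto\mathrm{Law}(X\,|\,AX=a)$ is $L$-Lipschitz in $W_2$. Then \eqref{eq:lip} holds with $M=\max(1,L)$, and $\Wcal(t)\lesssim(1+L^2)\,t$.
\end{proposition}

The second hypothesis holds whenever $X=G(AX,\theta)$ for an independent seed $\theta$ and a map $G$ that is $L$-Lipschitz in its first argument. The sampler never sees $G$, which may depend on $\theta$ in an arbitrary way. For instance, let $A$ keep the first $m$ coordinates of
\[
X=\big(a,\ \theta/\sqrt d,\ G_\theta(a)\big)/\sqrt3 .
\]
Here $a$ is log-concave in the unit ball of $\R^m$, $\theta$ is independent and uniform on $\{\pm1\}^d$, and the $G_\theta$ are arbitrary $L$-Lipschitz maps into a unit ball. Every posterior has $2^d$ separated components and satisfies no Poincar\'e inequality. Yet Theorem~\ref{thm:lip} applies with $M=\sqrt{1+L^2}$, whatever the value of $d$.

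\subsection{Log-concave priors}

A spectral gap bounds $c_s$ directly, so condition (ii) also covers chains that mix.

\begin{proposition}\label{prop:lc}
If $p$ is log-concave, then $\Ccal(s)\le C/s$ for a universal constant $C$.
\end{proposition}

No smoothness or strong convexity is needed.

\subsection{Modes that the measurements can distinguish}

\begin{proposition}\label{prop:bad}
Let $v_*=0$. Suppose that the support of $p$ is the union of two sets $S_0,S_1$ of positive mass at positive distance, and that the laws of $AX$ given $X\in S_0$ and given $X\in S_1$ differ. Then $\Eout(K)\ge c(\log K)^{-4}$ for all large $K$, where $c>0$ depends on the problem.
\end{proposition}

Thus a single gap that is visible to the data limits Algorithm~\ref{alg} to logarithmic convergence, under every schedule and with a perfect DM.

\section{Conclusion}

For linear Gaussian inverse problems with bounded priors, PnP-DM with re-noised measurements follows its annealing path in polynomially many iterations exactly when the problem is well-posed in the sense of Theorem~\ref{thm:main}(iii). The chain does not have to mix. It only has to forget those features of the image about which later data are informative.

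\paragraph{Limitations} Nonlinear forward operators are not covered. Necessity is proved for the re-noised algorithm, with deterministic non-increasing schedules and with errors measured given the injected noise. For the unmodified algorithm we prove only sufficiency. When only the final output is required to be accurate, the converse loses a factor $e^{2/\sigma^2}$. The lower bounds concern this algorithm and do not exclude other samplers. Finally, our polynomials have large degrees and do not account for the small iteration counts used in practice.

\appendix

\section{Theory}\label{app}

\subsection{Properties of the re-noised process}

We write $\mu(g)=\int g\,\dd\mu$ and $\chi(\nu,\pi)=\int(\dd\nu/\dd\pi)^2\dd\pi$. Norms and inner products of functions are taken in $L^2(\pi_{v,y})$. For vector-valued functions we sum over coordinates. If $\|\nabla^2F\|\le L$ everywhere, Taylor's formula along an optimal coupling gives
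\begin{equation}\label{eq:taylor}
|\mu'(F)-\mu(F)|\le\mu(|\nabla F|^2)^{1/2}\,W_2(\mu,\mu')+\tfrac L2W_2^2(\mu,\mu').
\end{equation}

The first lemma collects standard facts about two-block Gibbs samplers \citep{liu} and Gaussian kernels.

\begin{lemma}[One iteration]\label{lem:one}
Fix $v>0$ and $y$, and let $P=P_{v,y}$.
\begin{enumerate}
\item[(1)] $P$ is self-adjoint with spectrum in $[0,1]$. Its Dirichlet form is
\[
\Dcal_{v,y}(g):=\langle g,(I-P)g\rangle=\E\Var(g(X)\,|\,Z)=\tfrac12\E|g(X_1)-g(X_0)|^2 .
\]
For $s\ge1$ we have $\Dcal_{v,y}(P^sg)\le\|g\|^2/s$ and $\|g-P^sg\|^2\le s\,\Dcal_{v,y}(g)$.
\item[(2)] If $F$ is bounded, then $g(x)=\E[F(Z)\,|\,X=x]$, defined on $\R^n$ by \eqref{eq:lik}, has a bounded Hessian and satisfies $|\nabla g(x)|^2\le\Var(F(Z)\,|\,X=x)/v$.
\item[(3)] If $v=4$, then $\TV(\nu P^s,\pi^X_{4,y})\le2^{-s}$ for every law $\nu$ on the unit ball.
\end{enumerate}
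\end{lemma}

\begin{proof}
We have $P=\mathsf T^*\mathsf T$ with $\mathsf Tg=\E[g(X)|Z]$, which gives the identities in (1). The inequalities follow from $\lambda^{2s}(1-\lambda)\le1/s$ and $(1-\lambda^s)^2\le s(1-\lambda)$ on $[0,1]$.

In (2), $g$ is a Gaussian convolution of a bounded function, composed with an affine map. Differentiation gives $\nabla g(x)=\Cov(F(Z),Z\,|\,X=x)/v$. Now use Cauchy--Schwarz and $\Cov(Z|X)\preceq vI$.

For (3), the laws \eqref{eq:lik} at two points of the unit ball are within KL divergence $|x-x'|^2/(2v)\le1/2$. They are therefore within total variation $1/2$, and each iteration contracts total variation by this factor.
\end{proof}

Let $\Fcal_v=\sigma(Y_w:w\ge v)$, which grows as $v$ decreases. The increments of $B$ after time $v$ are independent of $(X,Z_v,\zeta)$. Hence the law of $(X,Z_v)$ given $\Fcal_v$ is $\pi_{v,Y_v}$. The measures $\pi_v$ thus form a martingale, which is a stochastic localization in the sense of \citep{ce}. At $v=\infty$ we use $\pi_\infty=p$, $H_\infty=0$, $\Sigma_\infty^{-1}Y_\infty=0$ and the trivial $\sigma$-field.

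The eigenvalues of $H_v$ are $\alpha^2/(\sigma^2+v\alpha^2)$, where $\alpha\le1$ runs over the singular values of $A$. For $0\le v'<v<\infty$, the matrix $\Delta=H_{v'}-H_v$ therefore satisfies
\begin{equation}\label{eq:Delta}
\Delta=(v-v')H_vH_{v'}\succeq(v-v')H_v^2,\qquad
\|\Delta\|\le\frac1{\sigma^2+v'}-\frac1{\sigma^2+v}\le\frac{v-v'}{\sigma^4}.
\end{equation}
The first bound on $\|\Delta\|$ also holds for $v=\infty$.

\begin{lemma}[Lowering the level]\label{lem:level}
Let $0\le v'<v\le\infty$ and $\xi=A^T\Sigma_{v'}^{-1}Y_{v'}-A^T\Sigma_v^{-1}Y_v$. Given $X$ and $\Fcal_v$, the law of $\xi$ is $\Ncal(\Delta X,\Delta)$. Moreover, every $\Fcal_v$-measurable law $\nu\ll p$ satisfies
\[
\E\chi(\nu,\pi_{v'})\le e^{4\|\Delta\|}\,\E\chi(\nu,\pi_v).
\]
\end{lemma}

\begin{proof}
The Gaussian vectors $Y_w-AX$ are independent of $X$ and have cross-covariances $\Sigma_{\min(w,w')}$. Hence $\xi-\Delta X$ has covariance $\Delta$ and is uncorrelated with $Y_w-AX$ for every $w\ge v$. This proves the first claim.

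Let $\gamma_x(\xi)=\exp(\langle\xi,x\rangle-\frac12x^T\Delta x)$ and $\bar\gamma=\int\gamma_x\,\pi_v(\dd x)$. Given $\Fcal_v$, the vector $\xi$ has density $\bar\gamma$ with respect to $\Ncal(0,\Delta)$. By \eqref{eq:xmarg}, $(\dd\pi_{v'}/\dd\pi_v)(x)=\gamma_x(\xi)/\bar\gamma(\xi)$. For $|x|\le1$, Jensen's inequality gives
\[
\E\Big[\frac{\bar\gamma(\xi)}{\gamma_x(\xi)}\,\Big|\,\Fcal_v\Big]=\int\frac{\bar\gamma^2}{\gamma_x}\,\dd\Ncal(0,\Delta)\le\int e^{(x'-x)^T\Delta(x'-x)}\pi_v(\dd x')\le e^{4\|\Delta\|}.
\]
Integrate this against $(\dd\nu/\dd\pi_v)^2\,\dd\pi_v$.
\end{proof}

Taking $\nu=\pi_v$, we obtain
\begin{equation}\label{eq:near}
\E\chi(p,\pi_4)\le e,\qquad \E\,\TV(\pi_v,\pi_{v'})\le\tfrac12\big(e^{4(v-v')/\sigma^4}-1\big)^{1/2}.
\end{equation}

\begin{lemma}[Perturbing the data]\label{lem:tilt}
Let $v\in(0,4]$, $y\in\R^m$ and $|u|\le t_0:=\sigma^2/3$. Put $r=\dd\pi^Z_{v,y+u}/\dd\pi^Z_{v,y}$ and $\ell=\langle u,A(Z-\E Z)\rangle/\sigma^2$, where $Z\sim\pi^Z_{v,y}$. Then $\|r\|\le2$, $\|\ell\|\lesssim|u|$ and $\|r-1-\ell\|\lesssim|u|^2$.
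\end{lemma}

\begin{proof}
We have $r=e^\ell/\E e^\ell$. By \eqref{eq:lik}, $Z$ is the sum of a constant, a vector in the unit ball, and an independent Gaussian with covariance at most $4I$. Hoeffding's lemma gives $1\le\E e^{\lambda\ell}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$, where $\tau^2=5|u|^2/\sigma^4\le5/9$. Thus $\|r\|^2\le e^{2\tau^2}\le4$ and $\|\ell\|\le\tau$. The last claim follows from $|e^\ell-1-\ell|\le\ell^2e^{|\ell|}$ and $\E e^\ell=1+O(\tau^2)$.
\end{proof}

\begin{lemma}[Learned prior step]\label{lem:learn}
Let $P$ and $\hat P$ be the exact and learned kernels at level $v\in(0,4]$ with data $Y_v$. If a random measure $\nu$ of mass at most one satisfies $\E\chi(\nu,\pi_v)\le e$, then $\E\,\TV(\nu\hat P^s,\nu P^s)\le\sqrt{es\eta}$.
\end{lemma}

\begin{proof}
Let $d(x)=\TV(\hat P^s(x,\cdot),P^s(x,\cdot))\le1$. Start the exact chain from $\pi_v$. After averaging over $Y_v$, each input to its prior step has law $p_v$. Coupling the two chains step by step gives $\E\pi_v(d)\le s\eta$. By Cauchy--Schwarz, $\E\nu(d)\le(\E\chi(\nu,\pi_v)\cdot\E\pi_v(d^2))^{1/2}\le\sqrt{es\eta}$.
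\end{proof}

\subsection{Proof of Theorem~\ref{thm:quant}}

\begin{proof}[Proof of (a)]
Fix a schedule of length at most $K$, with exact steps, and a level $v\in(v_*,4]$. Let $g=P_{v,Y_v}^s\,\mathrm{id}$, the expected position after $s$ iterations. This is an $\Fcal_v$-measurable function with $|g|\le1$, and $\Dcal_{v,Y_v}(g)\le1/s$ by Lemma~\ref{lem:one}. The matrix $S=\Cov(X,g(X)\,|\,\Fcal_v)$ is symmetric and positive semidefinite, with $\Tr S\le1$ and $c_s(v,Y_v)=\Tr(ASA^T)$.

\emph{Step 1: $g$ remains slow at lower levels.} Let $0<w\le v$. Given $(Z_w,\Fcal_w)$, the image $X$ is independent of $Z_v$. Since conditioning reduces expected variance,
\begin{equation}\label{eq:slow}
\E\Dcal_{w,Y_w}(g)=\E\Var(g(X)\,|\,Z_w,Z_v,\Fcal_w)\le\E\Var(g(X)\,|\,Z_v,\Fcal_v)\le1/s .
\end{equation}

\emph{Step 2: a comparison chain.} We choose a level $v'=v-\delta$ and an $\Fcal_v$-measurable law $\tilde\nu$. We start a chain from $\tilde\nu$ and apply those iterations of the schedule whose levels lie in $[v',v)$.
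\begin{itemize}
\item For the first inequality, let $\varepsilon$ be the uniform error. Take $\delta=\min(\sigma^4/4,v-v_*)$, $\tilde\nu=\pi_v$ and $\bar\chi=e$.
\item For the second, let $\varepsilon$ be the output error. Take $\delta=v-v_*$, $\tilde\nu=\nu_v$ and $\bar\chi=e^{4/\sigma^2}$.
\end{itemize}
The same iterations map $\nu_v$ to $\nu_{v'}$. In both cases the final law of the comparison chain is therefore within $2\varepsilon$ of $\pi_{v'}$ in expected total variation.

An iteration at level $w$ does not increase $\chi(\cdot,\pi_w)$. Apply Lemma~\ref{lem:level} at each change of level, starting from $v$ in the first case and from $\infty$ in the second. The bounds in \eqref{eq:Delta} telescope. Hence the input law of every iteration, at level $w$ say, satisfies $\E\chi(\cdot,\pi_w)\le\bar\chi$.

By Cauchy--Schwarz and \eqref{eq:slow}, each iteration changes $g$ by at most $\sqrt{2\bar\chi/s}$ in expected norm. So $D'=\pi_{v'}(g)-\tilde\nu(g)$ satisfies $\E|D'|\le4\varepsilon+K\sqrt{2\bar\chi/s}$. Put
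\[
D=\pi_{v'}(g)-\pi_v(g)=D'-\E[D'\,|\,\Fcal_v].
\]
Then $|D|\le2$ and $\E|D|\le2\E|D'|$, so that
\begin{equation}\label{eq:D}
\E|D|^2\lesssim\varepsilon+K\sqrt{\bar\chi/s}.
\end{equation}

\emph{Step 3: the data move $g$ unless $c_s$ is small.} The increment $\xi$ of Lemma~\ref{lem:level} is $\Fcal_{v'}$-measurable. That lemma and \eqref{eq:Delta} give
\[
\E\langle D,\xi\rangle=\E\langle g(X)-\pi_v(g),\xi\rangle=\E\Tr(\Delta S)\ge\delta\,\E\Tr(H_v^2S).
\]
Also $\E|\xi|^2\le\Tr\Delta+\|\Delta\|^2\lesssim\delta$. Hence $\E\Tr(H_v^2S)\lesssim(\E|D|^2/\delta)^{1/2}$. Since $\Sigma_v\preceq5I$ and $\Tr S\le1$,
\[
c_s(v,Y_v)\le5\Tr(H_vS)\le5\big(\Tr(H_v^2S)\big)^{1/2}.
\]
Together with \eqref{eq:D}, this yields $\E c_s(v,Y_v)\lesssim\delta^{-1/4}(\varepsilon+K\sqrt{\bar\chi/s})^{1/4}$. In both cases $\int_{v_*}^4\delta^{-1/4}\dd v\lesssim1$. Integrate over $v$ and take the infimum over schedules.
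\end{proof}

\begin{proof}[Proof of (b)]
We prove the following bounds for all $v\in(0,4]$ and all $y$:
\begin{equation}\label{eq:point}
\omega(v,y,t)\lesssim t,\qquad \omega(v,y,t)\lesssim t\big(\sqrt{c_s(v,y)}+\sqrt{st}\big).
\end{equation}
Part (b) follows by averaging and Jensen's inequality. By \eqref{eq:lik} we have $\omega\lesssim1$, so \eqref{eq:point} is trivial for $t>t_0$. Let $|u|\le t\le t_0$, and put $\mu=\pi^Z_{v,y}$, $\mu'=\pi^Z_{v,y+u}$ and $W=W_2(\mu,\mu')$.

\emph{Step 1: the transport potential.} By Brenier's theorem \citep{brenier}, an optimal map from $\mu$ to $\mu'$ has the form $z\mapsto z+\nabla\varphi(z)$, with $\varphi+|\cdot|^2/2$ convex. Since $\mu$ has a positive density, $\varphi$ is finite and locally Lipschitz on $\R^n$. We have $\mu(|\nabla\varphi|^2)=W^2$. For almost every $z$ and every $z'$,
\begin{equation}\label{eq:semi}
\varphi(z')-\varphi(z)\ge\langle\nabla\varphi(z),z'-z\rangle-\tfrac12|z'-z|^2 .
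\end{equation}
Using this in both directions gives, for almost every pair,
\[
|\varphi(z)-\varphi(z')|\le(|\nabla\varphi(z)|+|\nabla\varphi(z')|)\,|z-z'|+\tfrac12|z-z'|^2 .
\]
By \eqref{eq:lik}, the fourth moments of $\mu$ and $\mu'$ about the point $vA^T\Sigma_v^{-1}y$ are $\lesssim1$. Hence $\mu(|\nabla\varphi|^4)\lesssim1$ and $\Var_\mu\varphi\lesssim1$. Normalize $\varphi$ so that $\mu(\varphi)=0$. Taking $z'=z+\nabla\varphi(z)$ in \eqref{eq:semi} and using Lemma~\ref{lem:tilt}, we find
\begin{equation}\label{eq:W}
\tfrac12W^2\le\mu'(\varphi)-\mu(\varphi)=\langle\varphi,r-1\rangle\lesssim|\langle\varphi,\ell\rangle|+t^2 .
\end{equation}
In particular $W^2\lesssim t$, which is the first bound in \eqref{eq:point}.

\emph{Step 2: the potential is a slow feature.} Let $g(x)=\E[\varphi(Z)\,|\,X=x]$, so that $\|g\|\lesssim1$. The Gaussian Poincar\'e inequality for \eqref{eq:lik} gives
\[
\Dcal_{v,y}(g)\le\E|g(X)-\varphi(Z)|^2\le vW^2 .
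\]
Since $A(I-vH_v)=\sigma^2\Sigma_v^{-1}A$, the function $h(X)=\E[\ell\,|\,X]$ equals $\langle\Sigma_v^{-1}u,A(X-\E X)\rangle$. With $P=P_{v,y}$, it follows that $\|P^sh\|^2\le\langle h,P^sh\rangle\lesssim t^2c_s(v,y)$. By Lemma~\ref{lem:one}(1),
\[
|\langle\varphi,\ell\rangle|\le|\E(\varphi(Z)-g(X))\ell|+|\langle g,P^sh\rangle|+|\langle g-P^sg,h\rangle|\lesssim t\big(W+\sqrt{c_s(v,y)}+\sqrt s\,W\big).
\]
Insert this in \eqref{eq:W} and use $W\lesssim\sqrt t$.
\end{proof}

\begin{proof}[Proof of (c)]
We may assume $\delta\le\sigma^4/(4m)$, because otherwise $1\lesssim\sqrt\delta$. Let $s=N^4$. By Lemma~\ref{lem:one}(3), Lemma~\ref{lem:learn} and \eqref{eq:near},
\[
\err(4)\le\eta+\sqrt{es\eta}+2^{-s}.
\]
Let $v>v'$ be consecutive levels, so that $v-v'\le\delta\le v'$, and let $P=P_{v',Y_{v'}}$. Lemma~\ref{lem:level} gives $\E\chi(\pi_v,\pi_{v'})\le e$. Markov kernels do not increase total variation, so Lemma~\ref{lem:learn} gives
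\begin{equation}\label{eq:rec}
\err(v')\le\err(v)+\sqrt{es\eta}+\E\,\TV(\pi_vP^s,\pi_{v'}).
\end{equation}

\emph{Step 1: a change of level is a change of data.} Write $Y'=Y_{v'}$, and let $Y''$ be a conditionally independent copy of $Y'$ given $Y_v$. Then $\pi_v=\E[\pi^X_{v',Y''}\,|\,Y_v,Y']$. By convexity,
\begin{equation}\label{eq:mix}
\E\,\TV(\pi_vP^s,\pi_{v'})\le\E\,\TV(\pi^X_{v',Y''}P^s,\pi^X_{v',Y'}).
\end{equation}
Join $Y'$ to $Y_v$, and $Y_v$ to $Y''$, by segments. Divide each into $N$ equal parts, giving points $y_0=Y',\dots,y_{2N}=Y''$. Outside an event of probability $\lesssim\delta^2$, both segments have length at most $t_0/2$, by Markov's inequality for fourth moments. In Step 2 we work outside this event.

\emph{Step 2: slow features hardly change along this path.} Let $\psi$ take values in $[0,1]$. Put $g=P^s\psi$ and $\mu_i=\pi^Z_{v',y_i}$. Let $F(z)$ and $V(z)$ be the mean and variance of $g$ under $p_{v'}(\cdot\,|\,z)$. This conditional law does not depend on the data, so
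\[
\pi^X_{v',Y''}P^s(\psi)-\pi^X_{v',Y'}(\psi)=\mu_{2N}(F)-\mu_0(F).
\]
The gradient of $F$ is $\Cov(g,X\,|\,z)/v'$, and its Hessian is the joint cumulant of $(g,X,X)$ divided by $v'^2$. Hence $|\nabla F|^2\le V/\delta^2$ and $\|\nabla^2F\|\le1/\delta^2$.

Lemma~\ref{lem:one}(1) gives $\mu_0(V)\le1/s$. As $V\le1$ and $|y_i-y_0|\le t_0$, Lemma~\ref{lem:tilt} and Cauchy--Schwarz give $\mu_i(V)\le2/\sqrt s$. Write $w_i=W_2(\mu_i,\mu_{i+1})$. By \eqref{eq:taylor},
\[
|\mu_{i+1}(F)-\mu_i(F)|\le\frac{\sqrt2\,w_i}{s^{1/4}\delta}+\frac{w_i^2}{2\delta^2}\le\frac1{\sqrt s}+\frac{w_i^2}{\delta^2}.
\]
Sum over $i$ and take the supremum over $\psi$ to get
\begin{equation}\label{eq:sum}
\TV(\pi^X_{v',Y''}P^s,\pi^X_{v',Y'})\le\frac2N+\frac1{\delta^2}\sum_{i<2N}\omega(v',y_i,1/N).
\end{equation}

\emph{Step 3: the points $y_i$ are typical data.} For $\alpha\in[0,1]$, the vector $Y'+\alpha(Y_v-Y')$ has the law of $Y_w$ with $w=v'+\alpha^2(v-v')$. The same holds with $Y''$ in place of $Y'$. By data processing,
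\[
\chi\big(\mathrm{Law}(Y_w),\mathrm{Law}(Y_{v'})\big)\le\chi\big(\Ncal(0,\Sigma_w),\Ncal(0,\Sigma_{v'})\big)\le(1-\delta^2/\sigma^4)^{-m/2}\le2 .
\]
Let $\bar\omega(v')=N\,\E\omega(v',Y_{v'},1/N)$. By \eqref{eq:point}, $N\omega(v',\cdot,1/N)\lesssim1$. Cauchy--Schwarz then gives $N\,\E\omega(v',y_i,1/N)\lesssim\sqrt{\bar\omega(v')}$. With \eqref{eq:mix} and \eqref{eq:sum}, we obtain
\[
\E\,\TV(\pi_vP^s,\pi_{v'})\lesssim\delta^2+\frac1N+\frac{\sqrt{\bar\omega(v')}}{\delta^2}.
\]

\emph{Step 4: summation.} Sum \eqref{eq:rec} over the at most $5/\delta$ levels. On average over the offset, the sum of $\sqrt{\bar\omega(v')}$ over the levels below $4$ is at most
\[
\frac1\delta\int_{v_*}^4\sqrt{\bar\omega(v)}\,\dd v\le\frac2\delta\sqrt{\Wcal(1/N)}.
\]
Some offset, which does not depend on the DM, achieves this bound. This proves (c) at the levels of the staircase. Any other $v\in[v_*,4]$ lies at most $2\delta$ below such a level, and by \eqref{eq:near} its additional error is $\lesssim\sqrt\delta$.
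\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:quant}(a) with $K=\lceil s^{1/4}\rceil$ shows that (i) implies (ii). It also shows that (iv) implies (ii) when $\sigma$ is bounded below. Part (b) with $t=1/N$ and $s=\lceil\sqrt N\rceil$ shows that (ii) implies (iii).

Now assume $\Wcal(1/N)\le\Lambda^aN^{-b}$, where we may take $b\le1$. Part (c) with $\delta=N^{-b/7}$ gives a staircase of length at most $5N^5$ whose uniform error is $\lesssim\Lambda^{a/2}N^{-b/14}+N^3\sqrt\eta$. This proves (i) and the statement about learned priors. Finally, (i) implies (iv) because $\Eout\le\Eall$. \qed

\subsection{Proof of Theorem~\ref{thm:lip}}

\begin{lemma}\label{lem:lip}
Assume \eqref{eq:lip}, and let $v\in(0,4]$ and $|u|^2\le v/M$. Then
\[
\chi(\pi^X_{v,y+Au},\pi^X_{v,y})\le e,\qquad\TV(\pi^X_{v,y+Au}P_{v,y}^s,\pi^X_{v,y})\le2\sqrt M\,s^{-1/4}.
\]
\end{lemma}

\begin{proof}
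Let $\mu_\alpha=\pi^X_{v,y+\alpha Au}$ and $\Phi(\alpha)=\log\mu_0(e^{\alpha\langle H_vu,\cdot\rangle})$. By \eqref{eq:xmarg}, $\Phi'(\alpha)$ is the inner product of $H_vu$ with the mean of $\mu_\alpha$. This mean is $M|u|$-Lipschitz in $\alpha$, and $\|H_v\|\le1/v$. So $\Phi''\le1$,  and $\chi(\mu_\alpha,\mu_0)=e^{\Phi(2\alpha)-2\Phi(\alpha)}\le e$ for $\alpha\in[0,1]$.

Let $P=P_{v,y}$, let $\psi$ take values in $[0,1]$, and put $g=P^s\psi$. Then $g=\E[F(Z)\,|\,X]$ with $F=\E[P^{s-1}\psi(X)\,|\,Z]$. The function $V=\Var(F(Z)\,|\,X)\le1$ satisfies
\[
\mu_0(V)=\langle\psi,P^{2s-1}(I-P)\psi\rangle\le1/s .
\]
By Lemma~\ref{lem:one}(2) and Cauchy--Schwarz, $\mu_\alpha(|\nabla g|^2)\le v^{-1}\sqrt{e/s}$. Apply \eqref{eq:taylor} on a partition of $[0,1]$ whose mesh tends to zero. The second-order terms vanish in the limit, which leaves
\[
|\mu_1(g)-\mu_0(g)|\le M|u|\,v^{-1/2}(e/s)^{1/4}\le2\sqrt M\,s^{-1/4}.\qedhere
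\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Let $J=J(y)$ in part (a) and $J=0$ in part (b). Define
\begin{equation}\label{eq:params}
\begin{gathered}
v_{\min}=\frac{\sigma^4\varepsilon^2}{32(1+J)},\qquad \Gamma=\log\frac4{v_{\min}},\qquad \kappa=m+J+\log\frac{800M\Gamma}\varepsilon,\\
\delta=\frac1{32M\kappa},\qquad T=\Big\lceil\frac\Gamma{\log(1+\delta)}\Big\rceil,\qquad s=\Big\lceil\Big(\frac{8\sqrt M\,T}\varepsilon\Big)^4\Big\rceil .
\end{gathered}
\end{equation}
Spend $s$ iterations at each level $4(1+\delta)^{-j}$, $j=0,\dots,T$. Since $T\le96M\Gamma\kappa$, the length $K=(T+1)s$ is as claimed. The error after the first level is at most $2^{-s}\le\varepsilon/4$ for exact steps.

Consider consecutive levels $v=(1+\delta)v'$. Let $\gamma$ be the centered Gaussian on the row space of $A$ with variance $\delta v'$ in each direction. A Chernoff bound gives $\gamma(|u|^2>\beta\delta v')\le2^{m/2}e^{-\beta/4}$ for every $\beta>0$.

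\emph{Part (a).} Let $q_v$ be the density of $Y_v$. Because $\Sigma_v=\Sigma_{v'}+\delta v'AA^T$,
\[
\pi^X_{v,y}=\int\pi^X_{v',y+Au}\,\frac{q_{v'}(y+Au)}{q_v(y)}\,\gamma(\dd u).
\]
We have $q_{v'}\le\det(2\pi\Sigma_{v'})^{-1/2}$ and $q_v(y)\ge\det(2\pi\Sigma_v)^{-1/2}e^{-J}$. The ratio in the integral is thus at most $2^{m/2}e^J$, and the mixing law gives mass at most $e^{m+J-8\kappa}$ to $\{|u|^2>v'/M\}$. By Lemma~\ref{lem:lip}, each level adds at most
\begin{equation}\label{eq:per}
2\sqrt M\,s^{-1/4}+2e^{m+J-2\kappa}
\end{equation}
to the error. By \eqref{eq:params}, $T$ times this amount is at most $\varepsilon/2$.

It remains to bound the bias at the last level $v\le v_{\min}$. Let $f_v(x)=\frac12(y-Ax)^T\Sigma_v^{-1}(y-Ax)$, so that $f_v\le f_0\le(1+v/\sigma^2)f_v$. Nonnegativity of $\KL(\pi^X_{v,y}\|p)$ gives $\pi^X_{v,y}(f_v)\le-\log p(e^{-f_v})\le J$. Hence
\[
\KL(\pi^X_{v,y}\|\pi^X_{0,y})\le\pi^X_{v,y}(f_0-f_v)\le vJ/\sigma^2 ,
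\]
and Pinsker's inequality bounds the bias by $\varepsilon/4$.

\emph{Part (b).} Take $Y'$ and $Y''$ as in \eqref{eq:mix}. Then $Y''-Y'=A(u'-u'')$, where $u'$ and $u''$ each have law $\gamma$. The event $|u'-u''|^2>v'/M$ has probability at most $2\cdot2^{m/2}e^{-2\kappa}$. Outside it Lemma~\ref{lem:lip} applies, so \eqref{eq:per} again bounds the error added by each level.

Outside the same event, the $\chi$ bound of Lemma~\ref{lem:lip} lets us apply Lemma~\ref{lem:learn} to $\pi^X_{v',Y''}$. At the first level we use \eqref{eq:near} instead. The learned prior therefore adds at most $\eta+(T+1)\sqrt{es\eta}\le3K\sqrt\eta$ in total. By \eqref{eq:near}, the bias at the last level is at most $\frac12(e^{\varepsilon^2/8}-1)^{1/2}\le\varepsilon/4$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ex}}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
Let $\mu$ and $\mu'$ be the laws of $\Sigma_v^{-1/2}AX$ under $\pi^X_{v,y}$ and $\pi^X_{v,y+u}$. Both are $1$-strongly log-concave on their common affine hull, and $\dd\mu'/\dd\mu\propto e^{\langle b,\cdot\rangle}$ with $b=\Sigma_v^{-1/2}u$. Talagrand's inequality $W_2^2\le2\KL$ \citep{otto}, applied in both directions, gives
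\[
W_2^2(\mu,\mu')\le\KL(\mu'\|\mu)+\KL(\mu\|\mu')=\langle b,\mu'(\mathrm{id})-\mu(\mathrm{id})\rangle\le|b|\,W_2(\mu,\mu').
\]
The law of $X$ given $AX$ does not depend on the data. Gluing couplings therefore gives
\[
W_2(\pi^X_{v,y},\pi^X_{v,y+u})\le L\,\|\Sigma_v\|^{1/2}\,|\Sigma_v^{-1/2}u| .
\]
Since $\|\Sigma_v\|^{1/2}\|\Sigma_v^{-1/2}A\|=\|A\|\le1$, this proves \eqref{eq:lip}. Together with \eqref{eq:lik}, it also gives $\omega(v,y,t)\lesssim(1+L^2)t^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lc}]
Each $\pi^X_{v,y}$ is log-concave and supported in the unit ball, so its Poincar\'e constant is at most a universal $C_0$ \citep{bobkov}. For $F$ and $g$ as in Lemma~\ref{lem:one}(2), we get $\Var g\le(C_0/v)(\Var F-\Var g)$. Thus $P_{v,y}$ has norm at most $(1+v/C_0)^{-1}$ on centered functions, and $c_s(v,y)\le(1+v/C_0)^{-s}$. Integrate over $v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bad}]
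Here $c_1,c_2,\dots$ are positive constants that depend on the problem, and we keep the arguments of $c_s(v,y)$ explicit. Let $g=\mathbf 1_{S_1}$, and let $d>0$ be the distance between $S_0$ and $S_1$. Classifying $Z_v$ by the nearer set shows that, for small $v$,
\[
\E\Dcal_{v,Y_v}(g)\le\Pr(|B_v|\ge d/2)\le e^{-c_1/v}.
\]
Let $k(v,y)=\Cov(g(X),AX)$ under $\pi^X_{v,y}$. Splitting $g=P^sg+(g-P^sg)$ and using Lemma~\ref{lem:one}(1), we get
\[
|k(v,y)|^2\le2c_s(v,y)+2s\,\Dcal_{v,y}(g).
\]
The function $k$ is bounded and continuous, and $k(0,y)=\sigma^2\nabla_y\pi^X_{0,y}(S_1)$. If $k(0,\cdot)$ vanished identically, then $g(X)$ would be independent of $Y$. Gaussian convolution is injective, so the two conditional laws of $AX$ would coincide, contrary to the hypothesis. Hence $\E|k(v,Y_v)|^2\ge c_2$ for all small $v$.

For large $s$ it follows that $\E c_s(v,Y_v)\ge c_2/4$ whenever $v\le c_3/\log s$. Therefore $\Ccal(s)\ge c_4/\log s$. The second inequality of Theorem~\ref{thm:quant}(a), with $s=K^4$, completes the proof.
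\end{proof}

\end{document}
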